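\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}

\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Pow}{\mathit{Pow}}
\newcommand{\Capa}{\mathit{Cap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Balancing the sources of a smartgrid network under equal splitting: tight bounds on the number of busbars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the power distribution model of Barth, Mautor, Watel and Weisser, in which a network is configured by orienting its links and each node draws its power in equal parts from its suppliers. Under this rule, the load of some source may exceed the ideal load, that is the total demand divided by the total production, by a factor linear in the size of the network, even on a path. We ask how much redundancy removes this obstacle. Each of the $n$ substations of a connected layout of maximum degree $\Delta$ receives $\tau$ busbars. Busbars of equal or adjacent substations are linked, every link can be opened, and busbars have unlimited capacity unless stated otherwise.

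For every fixed $\eps>0$, we show that the number of busbars needed in the worst case to keep every load below $1+\eps$ times the ideal load is
$\Theta(\log\Delta/\log\log\Delta+\log^* n)$.
The configuration is built in polynomial time. On paths with one consumer and a fixed $\tau$, the worst imbalance is $\Theta(\log^{(\tau-1)}n)$: each new busbar takes one more logarithm. With capacities, we come within $1+\eps$ of the best flow free of the splitting rule using $O(\log n)$ busbars, or $O(\log^*n)$ if the capacities are equal and $\Delta$ is bounded. Finally, any network with $n$ nodes and unlimited switch capacities can be balanced within $1+\eps$ if it stays connected through its switches after any $O(\log^3 n)$ switch failures, whereas tolerating $o(\log n/\log\log n)$ failures guarantees no constant factor.
\end{abstract}

\textit{Electrical network flow, Load balancing, Equal splitting, Redundancy, Iterated logarithm}

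\section{Introduction}

A distribution network fed by many heterogeneous sources should use all of them at about the same rate. A source close to saturation cannot help after a breakdown, and producers who share a grid expect to be treated fairly. The operator, however, does not choose the flow. The operator opens and closes switches, and the flow follows.

Barth et al.\ \cite{ring,valid,tree} model this situation by an acyclic orientation of the network in which the flow entering a node is divided equally among its entering arcs. Deciding whether a feasible orientation exists is NP-complete in general \cite{ring} and polynomial on trees \cite{valid}. On trees, minimizing the maximum load of the sources ($\min$-M) is polynomial. Maximizing the minimum load ($\max$-m) and minimizing the difference between the two ($\min$-R) are strongly NP-hard, even with unlimited switch capacities, and admit approximation schemes with a relative and an absolute error respectively \cite{tree}.

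These algorithms compete with the best configuration of a given network, and the best configuration may be very unbalanced. The same difficulty is known for Internet routing with equal-cost multipaths, where equal splitting can lose a linear factor \cite{FT} and the optimum cannot be approximated within any constant \cite{CKS}. Existence theorems are known for other rules. With uniform node capacities, using a single supplier per node costs a logarithmic factor \cite{Chen}, and using two suppliers in freely chosen proportions costs a factor $2$ \cite{DSVW}. The theorem of Gy\H{o}ri and Lov\'asz \cite{Gyori,Lovasz}, recently made algorithmic \cite{HJKM}, divides a $k$-connected graph among $k$ sources in prescribed shares.

This paper studies what a network must look like for a balanced configuration to exist under equal splitting. We measure redundancy by the number $\tau$ of busbars in each substation of an arbitrary layout with $n$ substations and maximum degree $\Delta$. Each link can be opened. Busbars of equal or adjacent substations are linked, and the sources are not duplicated. Let $\lambda$ be the load that all the sources would have in a perfectly balanced network.

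Our main result assumes unlimited busbar capacities. For every fixed $\eps>0$, the number of busbars that guarantees a maximum load of at most $(1+\eps)\lambda$ is
\[
\Theta\left(\frac{\log\Delta}{\log\log\Delta}+\log^*n\right),
\]
whatever the productions and the demands are, and the configuration is found in polynomial time (Theorem~\ref{th:main}). On layouts of bounded degree, the loss thus drops from linear to $1+\eps$ with $O(\log^*n)$ busbars, but no constant number suffices. For a fixed $\tau$, on paths with one consumer, the worst loss is $\Theta(\log^{(\tau-1)}n)$ (Theorems~\ref{th:pathlow} and~\ref{th:pathup}). If the degree and the ratio between productions are bounded, $O(\log^*n)$ busbars also bring every load within $(1\pm\eps)\lambda$, which settles the three objectives at once (Theorem~\ref{th:twosided}).

We then remove the two main assumptions, one at a time. For networks with no particular structure and unlimited capacities, we show that a polylogarithmic connectivity through the switches suffices for any number of sources, and that a nearly logarithmic one is necessary (Theorem~\ref{th:resilient}). For busbars with arbitrary capacities, $O(\log(n/\eps))$ of them match, within $1+\eps$, any flow of the layout that ignores the splitting rule. For equal capacities and bounded degree, the bound is again of order $\log^*n$ (Theorem~\ref{th:cap}).

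Obtaining a prescribed fraction by repeated halving is an old idea. It underlies the generating trees of Knuth and Yao \cite{KY} and the dilution of fluids along the digits of a binary expansion \cite{Thies}. Networks of equal splitters are studied in \cite{CGN}, where the cost is the number of splitters. Our difficulty is different: the splitters must fit in a given graph, with very few of them at each place. We also use the long-path decomposition of a tree \cite{BF} and the vertex sampling theorem of \cite{CGGHK}. Disjoint connected dominating sets were used to build Gy\H{o}ri--Lov\'asz partitions in \cite{NSVZ}.

We first define the model and prove the lower bounds. We then give the main construction and its variants, and finish with resilient networks and with capacities.

\section{Model}

We write $\log x$ for $\max(1,\log_2x)$ and $\log^{(j)}$ for its $j$-th iterate, with $\log^{(0)}x=x$. The number $\log^*n$ is the least $j\ge1$ such that $\log^{(j)}n=1$. Unless stated otherwise, $0<\eps\le1$.

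\subsection{Configurations and loads}

A \emph{network} is a connected graph whose nodes are \emph{sources} $s$ with a production $\Prod(s)>0$, \emph{sinks} $p$ with a demand $\Pow(p)>0$, and \emph{switches}. Its edges are called \emph{links}. It is convenient to direct a link against the current, from the node that calls power to the node that supplies it.

\begin{definition}\label{def:conf}
A \emph{configuration} is a set of directed links with no directed cycle. The other links are open. Let $d(v)$ be the number of arcs leaving $v$, plus one if $v$ is a source. The \emph{throughput} of $v$ is
\[
x(v)=\Pow(v)+\sum_{(u,v)}\frac{x(u)}{d(u)},
\]
where $\Pow(v)=0$ if $v$ is not a sink. We require $d(v)>0$ whenever $x(v)>0$. A source $s$ \emph{produces} $x(s)/d(s)$, and its \emph{load} is this amount divided by $\Prod(s)$. We denote by $M$ and $m$ the maximum and minimum loads.
\end{definition}

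\begin{remark}
This is the model of \cite{tree} on the graph where each link is subdivided by a switch of unlimited capacity. A link is open when both its halves are oriented toward that switch. In \cite{tree}, idle switches must also have a supplier. To ensure this, delete the arcs leaving nodes of throughput $0$, and connect the idle switches to the other nodes by a forest. This creates no cycle and changes no throughput.
\end{remark}

Let $\Pi>0$ be the total demand, $Q$ the total production and $\lambda=\Pi/Q$ the \emph{ideal load}. Every configuration satisfies $m\le\lambda\le M$. We denote by $k$ the number of sources and by $U$ the ratio of the largest production to the smallest. Until Section~\ref{sec:cap}, switches have unlimited capacity, so a configuration is feasible exactly when $M\le1$. Our lower bounds apply to all configurations, feasible or not. A configuration with $M\le(1+\eps)\lambda$ is feasible as soon as $(1+\eps)\lambda\le1$, and it is then a $(1+\eps)$-approximation for $\min$-M.

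A configuration defines a random walk. It starts at the sink $p$ with probability $\Pow(p)/\Pi$. From a node $v$, it follows each leaving arc with probability $1/d(v)$, and it stops with the remaining probability if $v$ is a source. It visits each node at most once, and it visits $v$ with probability $x(v)/\Pi$.

\subsection{Layouts and busbars}

\begin{definition}
A \emph{layout} is a connected graph $H$ with $n\ge2$ nodes and maximum degree $\Delta$, in which each node $v$ has nonnegative integers $\Prod(v)$ and $\Pow(v)$. The network $H[\tau]$ has $\tau$ switches at each node of $H$, called \emph{busbars}. Two busbars are linked if their nodes are equal or adjacent. There is a source at $v$ if $\Prod(v)>0$ and a sink at $v$ if $\Pow(v)>0$. Each is linked to the $\tau$ busbars of $v$.
\end{definition}

\begin{example}\label{ex:path}
Let $H$ be a path with production $1$ at each node and demand $n$ at the first node, so that $\lambda=1$. In $H[1]$, the first busbar that calls its source has throughput $n$ and at most two leaving arcs. Hence $M\ge n/2$.
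\end{example}

\begin{problem}
Given $2\le\Delta<n$ and $\eps>0$, determine the least number $\tau(n,\Delta,\eps)$ of busbars such that, for every layout $H$ with at most $n$ nodes and maximum degree at most $\Delta$, the network $H[\tau]$ has a configuration with $M\le(1+\eps)\lambda$.
\end{problem}

\section{Lower bounds on the number of busbars}

We exhibit two independent obstacles, long paths and nodes of large degree. In both proofs, the flow may go back and forth and may pass through the sources.

\begin{theorem}\label{th:pathlow}
Let $H$ be the path of Example~\ref{ex:path}. Every configuration of $H[\tau]$ satisfies
\[
M\ge\lambda\cdot\frac{\log^{(\tau-1)}n}{1088\,\tau^6}.
\]
\end{theorem}

\begin{proof}
The throughput decreases slowly along the arcs. We use this to show that a typical node needs a busbar in each of many ranges of throughputs.

Number the nodes from $1$ to $n$. Let $\rho=\lceil M\rceil\le2M$ and $D=4\tau$. Every node $u$ of the network has $d(u)\le D$, so $x(v)\ge x(u)/D$ for every arc $(u,v)$. A source has throughput at most $D\rho$, and a busbar that calls a source has throughput at most $D^2\rho$. Define
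\[
a_0=D^2\rho,\qquad \ell_j=8\tau^2a_j,\qquad a_{j+1}=a_jD^{\tau\ell_j}.
\]
We claim that $a_{\tau-1}>n/(2\tau)$. Assume the contrary. For $0\le j\le\tau-2$, call a node \emph{$j$-free} if none of its busbars has a throughput in $(a_j,a_{j+1}]$.

\paragraph{Free nodes produce at least $n/2$.}
Let $t$ be the first node such that the sources of $1,\dots,t$ produce at least $n/2$. Let $i\le t$ be a node whose source produces a positive amount. The sources of $i,\dots,n$ produce more than $n/2$, and a walk ending at one of them visits a busbar of $i$. So $i$ has a busbar of throughput greater than $n/(2\tau)\ge a_{\tau-1}$. It also has a busbar of throughput at most $a_0$, since its source is called. These two busbars are distinct, which is already a contradiction if $\tau=1$. Otherwise, the remaining $\tau-2$ busbars miss one of the $\tau-1$ ranges, and $i$ is $j$-free for some $j$.

\paragraph{Free nodes produce less than $n/2$.}
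Fix $j$ and an interval of at most $\ell_j$ nodes that contains a $j$-free node. Let $i$ and $i'$ be its first and last $j$-free nodes. Consider a walk that ends at a source of $[i,i']$, and let $u$ be the last busbar of $i$ or $i'$ that it visits. After $u$, the walk stays in $[i,i']$, so it meets a source within $\tau\ell_j$ arcs. If $x(u)>a_{j+1}$, this source has throughput greater than $a_{j+1}/D^{\tau\ell_j}=a_j\ge a_0$, which is impossible. As $i$ and $i'$ are $j$-free, we get $x(u)\le a_j$. There are at most $2\tau$ such busbars, so the sources of $[i,i']$ produce at most $2\tau a_j$.

Since $\ell_j\le a_{j+1}\le n$, the path is covered by at most $2n/\ell_j$ such intervals. The $j$-free nodes thus produce at most $4\tau a_jn/\ell_j=n/(2\tau)$. The sum over the $\tau-1$ values of $j$ is less than $n/2$. This contradiction proves the claim.

\paragraph{Solving the recurrence.}
As $D\le2^{2\tau}$, we have $a_{j+1}\le2^{17\tau^4a_j}$. The numbers $z_j=34\tau^4a_j$ therefore satisfy $z_{j+1}\le z_j2^{z_j/2}\le2^{z_j}$, and $z_{\tau-1}>n$ by the claim. Hence $\log^{(\tau-1)}n\le z_0=544\tau^6\rho\le1088\tau^6M$.
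\end{proof}

\begin{theorem}\label{th:treelow}
For all integers $g\ge2$ and $h\ge1$, there is a tree layout $H$ of height $h$, with $2^g-1$ children per internal node and at most $2^{gh}$ nodes, such that every configuration of $H[\tau]$ satisfies
\[
M\ge\lambda\left(\frac{g}{16\,\tau\log(4\tau)}\right)^h.
\]
\end{theorem}

\begin{proof}
Take the complete tree with these parameters, with the only sink at the root. Give the $i$-th child of each node the label $2^{g-1-\lfloor\log_2i\rfloor}$. The sources are at the leaves, and the production of a leaf is the product of the labels on its path from the root. Let $Q(v)$ be the total production in the subtree of $v$. The labels of the children of $v$ sum to $g2^{g-1}$, so the $i$-th child $u$ has $Q(u)\le2Q(v)/(gi)$.

Let $\Lambda=\log(4\tau)\ge2$ and $\theta=1/\Lambda$. As $\sum_{i\le j}i^{\theta-1}\le j^\theta/\theta$, every set $J$ of children of $v$ satisfies
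\begin{equation}\label{eq:children}
\sum_{u\in J}Q(u)^{1-\theta}\le\Lambda\,|J|^\theta\left(\frac{2Q(v)}{g}\right)^{1-\theta}.
\end{equation}

Let $y(v)$ be $\Pi$ times the probability that the walk visits some busbar of $v$, and set $\Phi(v)=Q(v)^{1-\theta}y(v)^\theta$. For a busbar $z$ of $v$, let $J_z$ be the set of children having a busbar called by $z$. If $J_z\neq\emptyset$, each arc leaving $z$ carries at most $y(v)/|J_z|$, and at most $\tau$ of these arcs go to a given child. The walk first reaches a child $u$ from a busbar of $v$. Hence
\[
y(u)\le\sum_{z\,:\,u\in J_z}\frac{\tau\,y(v)}{|J_z|}.
\]
The function $t\mapsto t^\theta$ is subadditive and $\tau^\theta\le2$. Summing over the children with \eqref{eq:children} gives
\[
\sum_{u\text{ child of }v}\Phi(u)\le\kappa\,\Phi(v),\qquad\text{where }\kappa=2\tau\Lambda\,(2/g)^{1-\theta}.
\]

The source of a leaf $u$ produces at most $y(u)$ and at most $M\,Q(u)$, hence at most $M^{1-\theta}\Phi(u)$. Summing over the leaves, we get $\Pi\le M^{1-\theta}\kappa^hQ^{1-\theta}\Pi^\theta$, that is $M/\lambda\ge\kappa^{-h/(1-\theta)}$. Finally, $1/(1-\theta)=1+1/(\Lambda-1)$, and both $2\tau$ and $\Lambda$ are at most $2^{\Lambda-1}$. So $\kappa^{1/(1-\theta)}\le8\tau\Lambda\cdot2/g$.
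\end{proof}

\section{Balancing the sources with few busbars}

In this section we match the two lower bounds. The key idea is that a division in arbitrary proportions can be simulated with $\beta$ bits of precision by a constant number of busbars in each of $\beta$ consecutive substations. Precision is thus paid for with room in the layout. We first design an exact solution that uses such divisions, and then find room for each of them. This raises three questions.
\begin{itemize}
\item How do the errors accumulate? They only add up along directed paths, which gives a simple criterion (Section~\ref{sub:valves}).
\item How do we serve a long path, where each node offers almost no room? A block of $\ell$ nodes hosts one division precise enough to be repeated $2^{\Omega(\ell)}$ times. Blocks can then grow as a tower (Section~\ref{sub:walk}).
\item How do we serve many neighbors with few busbars? We offer the same amount to many of them at once, and each returns what it does not need (Section~\ref{sub:hub}).
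\end{itemize}

\subsection{Valves and rounding errors}\label{sub:valves}

A \emph{track} of length $\beta\ge1$ is a sequence $v_0,\dots,v_\beta$ of nodes of $H$ in which consecutive nodes are equal or adjacent. It is \emph{stationary} if all its nodes are equal.

\begin{definition}
A \emph{scheme} is an acyclic directed graph on the sinks, the sources and a set of \emph{gates}, each placed at a node of $H$. An arc joins two gates at equal or adjacent nodes, or a sink to a gate of its node, or a gate to the source of its node. Sinks and \emph{ordinary} gates divide their throughput equally among their leaving arcs. A \emph{valve} is a gate with two leaving arcs, which divides its throughput in prescribed proportions. Each valve is given a track that starts at its node.

The \emph{width} of the scheme is the maximum, over the nodes $v$, of the number of gates at $v$ plus the number of occurrences of $v$ in the tracks. The \emph{defect} of a directed path is the sum of $2^{1-\beta}$ over its valves, where $\beta$ is the length of the track of the valve. The defect of the scheme is the largest defect of a directed path.
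\end{definition}

We always delete the arcs and gates that carry nothing. A valve left with one arc becomes an ordinary gate. A \emph{lane} is a directed path of ordinary gates with one leaving arc each. We describe schemes by pieces, which receive a call at an \emph{entry} gate and pass it on to \emph{exit} gates. A scheme with no valve and width at most $\tau$ is a configuration of $H[\tau]$.

\begin{lemma}\label{lem:ladder}
Let $v_0,\dots,v_\beta$ be a track and $0<p\le1/2$. There is a piece with at most two ordinary gates per position, an entry at $v_0$ and two exits at $v_\beta$, which divides a call in proportions $p'$ and $1-p'$ with
\[
p\left(1-\frac{2^{-\beta}}{p}\right)\le p'\le p\qquad\text{and}\qquad 1-p\le1-p'\le(1-p)(1+2^{1-\beta}).
\]
\end{lemma}

\begin{proof}
Let $p'=\lfloor2^\beta p\rfloor/2^\beta$. It satisfies the inequalities. Place two gates $L_i$ and $R_i$ at $v_i$, and let $R_0$ be the entry. Read the $\beta$ binary digits of $p'$ from the least significant one. If the $i$-th digit read is $0$, then $L_{i-1}$ calls both $L_i$ and $R_i$, while $R_{i-1}$ calls only $R_i$. If it is $1$, then $R_{i-1}$ calls both, while $L_{i-1}$ calls only $L_i$. The fraction $y$ carried by the gates $L_i$ starts at $0$ and becomes $y/2$ or $(1+y)/2$ accordingly. It ends at $p'$.
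\end{proof}

We call this piece a \emph{ladder}. For instance, for $p'=3/8$, the successive fractions are $0$, $1/2$, $3/4$ and $3/8$.

\begin{lemma}\label{lem:real}
A scheme of width $\omega$ and defect at most $\delta$ yields a configuration of $H[4\omega]$ in which the throughput of each gate and the amount produced by each source are multiplied by at most $e^\delta$.

Suppose moreover that $\sum2^{-\beta}/p\le\delta'$ along every directed path, where the sum ranges over its valves and $p$ is the smaller proportion of a valve. Then the amount produced by each source is multiplied by at least $1-\delta'$.
\end{lemma}

\begin{proof}
Replace each valve by a ladder on its track, followed by two lanes that return along the track to the node of the valve. This uses at most four gates per position and creates no cycle. None of these gates carries more than the entry of the ladder.

A throughput is a sum over directed paths starting at the sinks. Each path contributes the demand of its sink times the product of the proportions that it meets. By Lemma~\ref{lem:ladder}, each contribution is multiplied by at most $\prod(1+2^{1-\beta})\le e^\delta$, and by at least $1-\sum2^{-\beta}/p$.
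\end{proof}

\subsection{Distributing along a walk}\label{sub:walk}

\begin{lemma}\label{lem:walk}
Let $v_1,\dots,v_N$ be a walk in $H$, let $w_1,\dots,w_N\ge0$, and let $b\ge1$ be an integer. There is a piece with an entry at $v_1$ which, on receiving $\sum_iw_i$, delivers $w_i$ to an exit at $v_i$ for every $i$. Each position contributes $O(b+\log^*N)$ to the width, and the defect is at most $2^{-b}$. If the positive $w_i$ are within a factor $U$ of each other, then $\sum2^{-\beta}/p\le3U2^{-b}$ along every directed path.
\end{lemma}

\begin{proof}
Let $\ell_0=1$, let $\ell_1$ be the least power of two that is at least $\max(32,2b)$, and let $\ell_{j+1}=2^{\ell_j/4}$ for $j\ge1$. These numbers are increasing powers of two. For $j\ge1$ we have $\ell_{j+1}/8\ge2^{\ell_j/8}$, so they reach $N$ after $O(\log^*N)$ steps, and we stop there. The \emph{blocks of level $j$} are the consecutive intervals of $\ell_j$ positions, the last of which may be shorter.

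Each block with a positive total has an entry at its first position. The entries of level $0$ are the exits of the piece, and the entry of the top block is its entry. In a block of level $j+1$, a lane leaves the entry and runs along the block. Consider in order its sub-blocks of level $j$ with a positive total. At the first position of each of them, except the last, a valve inserted in the lane sends the total of the sub-block to its entry. The lane ends at the entry of the last one.

Let $\beta_j=\max(\ell_1,\ell_j)$. The valve of a block of level $0$ gets a stationary track of length $\beta_0$. A block of level $j\ge1$ that has a valve is followed by another block, so it has exactly $\ell_j$ positions. Its valve gets the track that stays in place for one step and then runs through the block. This track has length $\beta_j$. Each position thus costs $O(1)$ per level, plus $O(b)$ for level $0$.

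A directed path meets at most $\ell_{j+1}\le2^{\beta_j/4}$ valves of blocks of level $j$. Since $\beta_0=\beta_1=\ell_1$ and $\beta_{j+1}\ge\beta_j+4$ for $j\ge1$, its defect is at most
\[
\sum_j2^{1-3\beta_j/4}\le5\cdot2^{-3\ell_1/4}\le2^{-\ell_1/2}\le2^{-b}.
\]
Under the last assumption, both proportions of such a valve are at least $1/(U\ell_{j+1})$. Then
\[
\sum2^{-\beta}/p\le U\sum_j\ell_{j+1}^2\,2^{-\beta_j}\le U\sum_j2^{-\beta_j/2}\le3U2^{-b}.\qedhere
\]
\end{proof}

\subsection{Distributing among the neighbors of a node}\label{sub:hub}

Let $r(d)=\log d/\log\log d$. In the next lemma, all the valves are placed at the neighbors. Their tracks will be chosen later.

\begin{lemma}\label{lem:hub}
Let $u_1,\dots,u_d$ be distinct neighbors of $v$, and let $w_1\ge\dots\ge w_d>0$. There is a piece with an entry at $v$ which, on receiving $\sum_iw_i$, delivers $w_i$ to an exit at $u_i$ for every $i$. It has $O(r(d))$ ordinary gates at $v$ and, besides the exits, at most four valves at each $u_i$. Every directed path meets $O(r(d))$ valves.
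\end{lemma}

\begin{proof}
The piece is a sequence of rounds. Before a round, a \emph{reservoir} gate at $v$ holds the total amount $z$ that remains to be delivered.

\paragraph{One round.}
A round is given by a nonempty set $J$ of indices, an \emph{offer} $o$ with $|J|\,o\le z$, and amounts $w_i'\le o$ for $i\in J$. The reservoir calls a valve placed at one of the $u_i$ with $i\in J$. This valve sends $|J|\,o$ to an ordinary gate at $v$, and the rest to the next reservoir. The ordinary gate calls one valve at each $u_i$ with $i\in J$, which therefore receives $o$. That valve sends $w_i'$ to the exit of $u_i$ and returns $o-w_i'$ to the next reservoir.

A round uses two gates at $v$ and at most two valves at each member of $J$. A directed path meets at most two of its valves. It thus suffices to deliver all the amounts in $O(r(d))$ rounds, with each index in at most two rounds.

\paragraph{The last rounds.}
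Let $h=1+\lfloor\log_2d\rfloor$ and $q=\lceil h^{2/3}\rceil\le h$. For $0\le t<h$, let $\mu_t=2^tw_{2^t}$ and $I_t=\{i:2^{t-1}<i\le2^t\}$. Choose the $q$ values of $t$ for which $\mu_t$ is largest. For each of them, one round offers $w_{2^t}$ to the members of $I_t$, who keep all of it. This is possible because $w_i\ge w_{2^t}$ for $i\in I_t$. Nothing is returned, so the condition $|J|\,o\le z$ holds. Together, these rounds deliver an amount
\[
z^*\ge\frac{q}{2h}\sum_t\mu_t .
\]
We play them last, so that $z\ge z^*$ during all the other rounds.

\paragraph{The other rounds.}
Each $u_i$ still needs an amount $w_i'\le w_i$. Let $g=\lceil(\log h)/3\rceil$. For each multiple $t$ of $g$ with $0\le t<h$, consider the indices $i\le d$ with $2^t\le i<2^{t+g}$, and let $o=w_{2^t}$. All of them have $w_i'\le o$.

If $o\le z^*$, we serve them with the offer $o$ in groups of $\lfloor z^*/o\rfloor\ge z^*/(2o)$ indices, the last group being possibly smaller. If $o>z^*$, we serve them one at a time, offering $w_i'$ to $u_i$. In both cases the condition $|J|\,o\le z$ holds for the offer made, and we use at most
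\[
1+2^{t+g}\cdot\frac{2o}{z^*}=1+\frac{2^{g+1}\mu_t}{z^*}
\]
rounds. As $2^g\le4h^{1/3}$, the total number of rounds is at most
\[
q+\lceil h/g\rceil+2^{g+2}h/q=O(h/\log h)=O(r(d)).\qedhere
\]
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
For every layout $H$, with unlimited capacities, one can compute in polynomial time a configuration of $H[\tau]$ with $M\le(1+\eps)\lambda$, where
\[
\tau=O\left(\frac{\log\Delta}{\log\log\Delta}+\log^*n+\log\frac1\eps\right).
\]
For every fixed $\eps>0$, however large, $\tau(n,\Delta,\eps)=\Theta\left(\log\Delta/\log\log\Delta+\log^*n\right)$.
\end{theorem}

\begin{proof}
Let $r=r(\Delta)$ and let $b\ge1$ be an integer to be chosen later. We build a scheme in which the source of each node $v$ produces exactly $\lambda\Prod(v)$.

Take a rooted spanning tree of $H$. One gate per node \emph{collects} the demand: it is called by the sink of its node and calls the corresponding gate of the parent. The gate of the root then holds $\Pi$. The \emph{need} of a subtree is $\lambda$ times its total production.

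\paragraph{Spines.}
Join each internal node to one of its children of maximum height. This partitions the tree into downward paths, which we call \emph{spines}. Let $\ell(\sigma)$ be the number of nodes of the spine $\sigma$. A spine $\sigma'$ is a \emph{branch} of $\sigma$ at $v$ if its top node is a child of $v\in\sigma$. In that case $\ell(\sigma')<\ell(\sigma)$. The branch is \emph{tall} if $\ell(\sigma')\ge3\log\ell(\sigma)$, and \emph{short} otherwise. The need of a spine is the need of the subtree of its top node, and spines of need $0$ are ignored.

A valve is \emph{hosted} by $\sigma$ if it is placed at the top of $\sigma$ and its track stays there for $b+1$ steps and then descends $\sigma$. This track has length $b+\ell(\sigma)$.

\paragraph{Building the scheme.}
Each spine $\sigma$ has an entry at its top, which receives its need. For the spine of the root, this call comes from the collecting gate. A first valve, hosted by $\sigma$, divides it into the total need of the tall branches and the rest.
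\begin{itemize}
\item The first part descends $\sigma$ in a lane. At each node $v$ with tall branches, the lane makes a detour through a valve hosted by one of these branches. This valve sends their total need to a piece of Lemma~\ref{lem:hub} with entry at $v$, and returns the rest to the lane at $v$. The piece delivers its need to the entry of each tall branch at $v$.
\item The second part enters a piece of Lemma~\ref{lem:walk} along $\sigma$, with parameter $b$. It delivers to each $v\in\sigma$ the amount $\lambda\Prod(v)$ plus the needs of the short branches at $v$. A valve with a stationary track of length $b$ sends $\lambda\Prod(v)$ to the source of $v$. The rest goes to the short branches through a second piece of Lemma~\ref{lem:hub}.
\end{itemize}
Each valve of Lemma~\ref{lem:hub} lies at the top of a branch, and we let this branch host it. The scheme is acyclic, since calls only pass from the pieces of a spine to the entries of its branches.

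\paragraph{Width.}
A spine hosts at most six valves: its own first valve, one for a detour and four from Lemma~\ref{lem:hub}. Their tracks contribute $O(b)$ at each of its nodes. A node also carries two pieces of Lemma~\ref{lem:hub}, one position of Lemma~\ref{lem:walk}, one stationary track and $O(1)$ other gates. The width is $O(r+b+\log^*n)$.

\paragraph{Defect.}
Consider a directed path that starts at the entry of $\sigma$, and let $\ell=\ell(\sigma)$.

If it goes to the entry of a tall branch, it meets the first valve of $\sigma$, at most $\ell$ detours and $O(r)$ valves of Lemma~\ref{lem:hub}. The first valve contributes $2^{1-b-\ell}$. The others are hosted by tall branches, so each contributes at most $2^{1-b}\ell^{-3}$. The defect of this step is $O(r2^{-b}\ell^{-2})$.

If it goes to the entry of a short branch or to a source of $\sigma$, it crosses one piece of Lemma~\ref{lem:walk} and $O(r)$ other valves, all with tracks of length at least $b$. The defect of this step is $O(r2^{-b})$.

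Along a directed path of the scheme, the lengths of the successive spines decrease strictly. As $\sum_\ell\ell^{-2}$ converges, the steps of the first kind contribute $O(r2^{-b})$ in total. A step to a short branch reduces the length from $\ell$ to less than $3\log\ell$, so there are $O(\log^*n)$ steps of the second kind. The defect of the scheme is therefore $O(r2^{-b}\log^*n)$.

We choose $b=\lceil\log(Cr\log^*n/\eps)\rceil$, where the constant $C$ makes the defect at most $\eps/2$. Lemma~\ref{lem:real} then gives $M\le e^{\eps/2}\lambda\le(1+\eps)\lambda$ with the stated number of busbars. All the amounts in the scheme are integer multiples of $1/Q$ bounded by $\Pi$, so the construction takes polynomial time.

\paragraph{Tightness.}
Fix $\eps>0$ and let $\tau=\tau(n,\Delta,\eps)$. Theorem~\ref{th:pathlow} gives $\log^*n\le\tau-1+\log^*(1088\tau^6(1+\eps))$, so $\tau=\Omega(\log^*n)$. For $\Delta\ge3$, Theorem~\ref{th:treelow} with $h=1$ and $g=\lfloor\log_2(\Delta+1)\rfloor$ gives $16(1+\eps)\tau\log(4\tau)\ge g$, so $\tau=\Omega(r(\Delta))$.
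\end{proof}

\section{Layouts of bounded degree}

We now consider a fixed number of busbars, and then the objectives $\max$-m and $\min$-R. We use a \emph{tour} of $H$, that is a walk around a spanning tree with the final return omitted. It has fewer than $2n$ positions and visits each node at least once and at most $\Delta$ times. The production and the demand of a node are attached to its first visit.

\begin{theorem}\label{th:pathup}
Let $t\ge1$ be fixed, and assume unlimited capacities. One can compute in polynomial time a configuration with $M=O(\lambda\log^{(t-1)}n)$
\begin{itemize}
\item in $H[t]$, if $H$ is a path with a single sink, and this is tight by Theorem~\ref{th:pathlow};
\item in $H[\Delta t+1]$, for every layout $H$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho_t(n)$ be the least number with the following property. On every path with at most $n$ nodes and total production $Q>0$, some piece with no valve, width at most $t$ and an entry at the first node turns a call $y$ into loads of at most $\rho_t(n)\,y/Q$. A single lane to the largest source shows that $\rho_1(n)\le n$.

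Let $t\ge2$ and $\beta=\lceil\log n\rceil$. Cut the path into blocks of $\beta+1$ nodes, the last of which may be shorter. If the first block has production at least $Q/3$, we serve only this block, with width $t-1$.

Otherwise, either the even blocks, or the odd blocks other than the first, have production at least $Q/3$. We serve the blocks of this class that have a positive production. Each of them is preceded by a complete block that is not served. A lane runs from the entry to the last served block. In the block preceding each other served block, we replace the lane by a ladder of length $\beta$. It approximates the division that would give each served block a call proportional to its production. One exit continues the lane, and the other calls the entry of a piece of width $t-1$ on the served block.

The width is at most $t$. By Lemma~\ref{lem:ladder}, the call of each served block exceeds its proportional value by a factor of at most $(1+2/n)^n\le e^2$. In both cases,
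\[
\rho_t(n)\le3e^2\rho_{t-1}(\lceil\log n\rceil+1).
\]
By induction, $\rho_t(n)=O(\log^{(t-1)}n)$.

For the first item, apply this to the side of the sink, its own node included, that has at least half of the production. For the second, collect the demand at the start of a tour with one gate per node, and treat the tour as a path.
\end{proof}

\begin{theorem}\label{th:twosided}
For every layout $H$, with unlimited capacities, one can compute in polynomial time a configuration of $H[\tau]$ with $(1-\eps)\lambda\le m\le M\le(1+\eps)\lambda$, where $\tau=O(\Delta(\log^*n+\log(U/\eps)))$.
\end{theorem}

\begin{proof}
Collect the demand at the start of a tour. Apply Lemma~\ref{lem:walk} to the tour, with the amounts $\lambda\Prod(v)$ and $b=\lceil\log(3U/\eps)\rceil$, and let each exit call its source. Both parts of Lemma~\ref{lem:real} apply, with $\delta=\eps/3$ and $\delta'=\eps$.
\end{proof}

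The path of Theorem~\ref{th:pathlow} has $\Delta=2$ and $U=1$. So the order $\log^*n$ is also optimal in Theorem~\ref{th:twosided} when $\Delta$, $U$ and $\eps$ are fixed.

\section{Resilient networks}

In this section the network is arbitrary and $n$ is its number of nodes. Redundancy is measured by the number of failures that it tolerates.

\begin{definition}
A \emph{backbone} is a set of switches that induces a connected subgraph and contains a neighbor of every node outside it. A network is \emph{$c$-resilient} if, whenever fewer than $c$ switches fail, the remaining switches form a backbone.
\end{definition}

For example, $H[c]$ is $c$-resilient. The next lemma embeds the construction of Knuth and Yao \cite{KY} in a network. Each backbone handles one binary digit of all the sources at once, whatever its shape.

\begin{lemma}\label{lem:digits}
Suppose that $L+1$ disjoint backbones are given, with integers $a_s\ge0$ of sum $2^L$, one for each source. One can compute in polynomial time a configuration in which each source $s$ produces exactly $a_s\Pi/2^L$ and has no leaving arc.
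\end{lemma}

\begin{proof}
Let $B_0,\dots,B_L$ be the backbones, and take $\Pi/2^L$ as the unit. We maintain an acyclic set of arcs and a \emph{claim} for each node, with the following invariant before step $j$.
\begin{itemize}
\item The arcs and the positive claims involve only the sources and $B_0\cup\dots\cup B_{j-1}$.
\item The claims are nonnegative multiples of $2^j$, and their sum is $2^L$.
\item If each node receives its claim from outside, then each source $s$ produces $a_s$.
\end{itemize}
Initially there is no arc, and $s$ claims $a_s$.

At step $j<L$, let $T$ be the set of nodes whose claim is an odd multiple of $2^j$. Its size is even. Take a spanning tree of $B_j$ and attach each node of $T$ to it as a leaf. Keep the edges that have an odd number of nodes of $T$ on each side. In the resulting forest, the nodes of $T$ have degree $1$ and the nodes of $B_j$ have even degree. Root each nontrivial component at a node of $B_j$, direct it away from the root, and add these arcs. They leave only nodes of $B_j$, so they create no cycle and change no earlier division.

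Decrease each claim in $T$ by $2^j$. Give each $z\in B_j$ the claim $(d^+(z)-d^-(z))\,2^j$, where the degrees are taken in the forest. This is a nonnegative multiple of $2^{j+1}$, because $d^+(z)+d^-(z)$ is even and $d^-(z)\le1$. The sum of the claims is unchanged. If the new claims are met, then, by induction from the roots, each $z\in B_j$ has throughput $d^+(z)2^j$ and each new arc carries $2^j$. The old claims are then met, and the invariant is preserved.

After step $L-1$, a single node claims $2^L$. Direct a spanning tree of $B_L$ toward a neighbor of that node, add the arc to that node, and let each sink call one neighbor in $B_L$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\pi_1,\dots,\pi_k>0$ have sum $1$. If $2^L\ge k/\eps$, there are integers $0\le a_i\le(1+\eps)2^L\pi_i$ of sum $2^L$. If $2^L\min_i\pi_i\ge1/\eps$, they can be chosen so that $a_i\ge(1-\eps)2^L\pi_i$ too.
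\end{lemma}

\begin{proof}
The integers $\lfloor(1+\eps)2^L\pi_i\rfloor$ sum to at least $(1+\eps)2^L-k\ge2^L$, and it suffices to decrease some of them. In the second case, round each $2^L\pi_i$ up or down while preserving the sum.
\end{proof}

We find the backbones with the following consequence of the vertex sampling theorem of Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn.

\begin{theorem}[\cite{CGGHK}]\label{th:sampling}
There is a constant $C_0$ with the following property. If each node of a $c$-vertex-connected graph with $N$ nodes is kept independently with probability $p$, and $cp^2\ge C_0\log N$, then the kept nodes induce a connected subgraph with probability at least $1-1/N$.
\end{theorem}

\begin{theorem}\label{th:resilient}
There is a constant $C$ such that the following holds for $c$-resilient networks with $n$ nodes and unlimited switch capacities.
\begin{enumerate}
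\item If $c\ge C\log n\cdot\log^2(k/\eps)$, a configuration with $M\le(1+\eps)\lambda$ exists and can be found in expected polynomial time.
\item If $c\ge C\log n\cdot\log^2(kU/\eps)$, the same holds with $m\ge(1-\eps)\lambda$ in addition.
\item For every $c$, there are arbitrarily large $c$-resilient networks in which every configuration has $M\ge\lambda\,n^{1/(2g)}$, where $g=\lceil32c\log(4c)\rceil$. Moreover, $c=o(\log n/\log\log n)$ guarantees no constant bound on $M/\lambda$ among networks with at most $n$ nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\lceil\log(k/\eps)\rceil$ for the first item and $L=\lceil\log(kU/\eps)\rceil$ for the second. Color each switch independently and uniformly with one of $t=L+1$ colors.

The $N\ge c$ switches induce a $(c-1)$-connected graph, and every node has at least $c-1$ neighbors among them. For $C$ large enough, Theorem~\ref{th:sampling} applies with $p=1/t$. The probability that some color class is not a backbone is then at most
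\[
t/N+nt(1-1/t)^{c-1}\le1/2.
\]
We repeat the coloring until all the classes are backbones. We then apply Lemma~\ref{lem:round} to the numbers $\Prod(s)/Q$, which are at least $1/(kU)$, and conclude with Lemma~\ref{lem:digits}.

For the third item, take $H[c]$ for the layout of Theorem~\ref{th:treelow}. It has at most $(c+2)2^{gh}\le2^{2gh}$ nodes, and $M\ge2^h\lambda$. If $c=o(\log n/\log\log n)$, then $g=o(\log n)$, so $h$ can tend to infinity with $2^{2gh}\le n$.
\end{proof}

\begin{remark}
The theorem of Gy\H{o}ri and Lov\'asz needs connectivity $k$ for $k$ sources, whereas the dependence on $k$ is polylogarithmic here. Neither statement contains the other. Our consumers may be shared among sources, but we require the connectivity to be provided by the switches alone.
\end{remark}

\section{Busbars with capacities}\label{sec:cap}

Each node $v$ of the layout now has a capacity $\Capa(v)$, which bounds the throughput of each of its busbars. The ideal load may then be out of reach for every flow of the layout, so we compare with the best such flow.

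\begin{definition}
A \emph{free flow} of $H$ consists of amounts $f(u,v)\ge0$ on the ordered pairs of adjacent nodes, and amounts $y(v)\ge0$ that vanish at the nodes with no source, such that for every $v$
\[
\varphi(v):=\Pow(v)+\sum_uf(u,v)=y(v)+\sum_uf(v,u)\le\Capa(v).
\]
We denote by $M^*$ the minimum over all free flows of $\max y(v)/\Prod(v)$, the maximum being taken over the sources.
\end{definition}

The value $M^*$ is given by a linear program. It is what the layout could achieve with a single busbar per node if every proportion could be chosen freely.

\begin{theorem}\label{th:cap}
Let $H$ be a layout that has a free flow. One can compute in polynomial time a configuration of $H[\tau]$ that respects the capacity of every busbar and has $M\le(1+\eps)M^*$, where
\begin{enumerate}
\item $\tau=O(\log(n/\eps))$ for arbitrary capacities;
\item $\tau=O(\Delta(\log^*n+\log(1/\eps)))$ if all the capacities are equal.
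\end{enumerate}
\end{theorem}

\begin{proof}
Take an optimal free flow and cancel its cycles.

\paragraph{Arbitrary capacities.}
Give each node $v$ with $\varphi(v)>0$ an entry gate, called by the sink of $v$. This gate should divide its throughput among at most $n$ targets, in proportion to $y(v)$ and the $f(v,u)$. The targets are the source of $v$ and the entry gates of the neighbors of $v$.

Round these proportions by Lemma~\ref{lem:round} with the error $\eps/(2n)$ and $L=\lceil\log(2n^2/\eps)\rceil$. Then apply Lemma~\ref{lem:digits} locally. The entry gate plays the role of the sink, the targets play the role of the sources, and each of $L+1$ further busbars of $v$ is a backbone.

The result is acyclic because $f$ is. A directed path meets at most $n$ such divisions. So the busbars of $v$ carry at most $(1+\eps/(2n))^n\varphi(v)\le(1+\eps)\varphi(v)$, and its source produces at most $(1+\eps)y(v)$. Finally, use two copies of all these busbars, and let each sink call both copies. This halves the throughputs of the busbars and leaves the loads unchanged.

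\paragraph{Equal capacities.}
Let $K$ be the common capacity, $q=\lceil2\Pi/K\rceil$ and $\gamma=\Pi/q\le K/2$. As $\Pi\le nK$, we have $q\le2n$. Moreover $\varphi(v)\le4\gamma$ for every $v$. Indeed, $\varphi(v)\le\Pi=\gamma$ if $q=1$, and $\gamma\ge K/4$ otherwise.

Along a tour, cut the demands into $q$ consecutive \emph{parcels} of size $\gamma$, where a demand may be shared among consecutive parcels. Cut the amounts $y(v)$ in the same way. Each parcel spans a segment of the tour, from its first to its last contributing position. Each position lies in at most five segments of each kind.

We can send $\gamma$ from the start of each demand segment so that the start of each production segment receives $\gamma$. To do so, spread each parcel along its segment, follow $f$, and gather the amounts along the production segments. At most $(10\Delta+4)\gamma$ crosses each node. By the integrality of flows with node capacities, there are $q$ paths that match the starts of the demand segments with the starts of the production segments, with at most $10\Delta+4$ paths through each node.

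We now build a scheme, with $b=\lceil\log(18/\eps)\rceil$. The call of each sink is divided among its parcels by at most four valves with stationary tracks of length $b$. A lane collects each parcel backward along its segment and then follows the corresponding path. A piece of Lemma~\ref{lem:walk} distributes it along the production segment at the end of that path, and its exits call the sources.

In this scheme, the source of $v$ produces $y(v)$. The width is $O(\Delta(b+\log^*n))$ and the defect is at most $9\cdot2^{-b}\le\eps/2$. Apply Lemma~\ref{lem:real}. The gates that divide the call of a single sink carry at most its demand, which is at most $K$. All the others carry at most $(1+\eps)\gamma\le K$.
\end{proof}

\section{Conclusion}

We have determined, up to a constant factor, how many busbars per substation are needed in the worst case to keep the maximum load within a fixed factor of the ideal load, under equal splitting and with unlimited capacities. The number grows almost logarithmically with the degree of the layout, and only as an iterated logarithm with its size. These are guarantees for redundant networks. They do not give an approximation algorithm for an arbitrary network, and they concern the splitting rule of \cite{tree} rather than Kirchhoff's voltage law.

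Several questions remain. We do not know the optimal dependence on $\eps$, nor whether $O(\log^*n)$ busbars suffice for layouts of bounded degree with unequal capacities. For a fixed $\tau$ and unbounded degree, Theorem~\ref{th:treelow} gives an imbalance of $n^{\Omega(1/(\tau\log\tau))}$, and we have no matching upper bound. Finally, the resilience that guarantees a balanced configuration lies between $\log n/\log\log n$ and $\log^3n$ for a fixed $\eps$, and its exact order is open.

\end{document}
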